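\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\tp}{^{\mathsf T}}
\newcommand\egaldef{\stackrel{\mbox{\upshape\tiny def}}{=}}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newtheorem{prop}{Proposition}[section]

\title{Fragile stability and noisy historical data\\ in binary Belief Propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a binary pairwise model is fitted to historical marginals in the
Bethe approximation, these marginals form a fixed point of belief
propagation (BP). Its stability is read off the spectral radius $\rho$
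of a Jacobian matrix $J$. We study how far this criterion can be made
quantitative. We construct probability laws on space-time graphs with
$n$ vertices and bounded degree, with correlations of both signs, for
which $\rho$ is below any prescribed positive constant, although a
second fixed point lies at distance $e^{-cn}$. Telling these laws from
laws with $\rho>3/2$ takes $e^{cn}$ samples. Both exponential orders are
optimal. We then show that independent noise of bounded density on the
edge correlations rules out such behavior. On graphs of bounded degree
with marginals bounded away from $0$ and $1$, stability with a margin
then implies, with high probability, a basin of attraction of inverse
polynomial radius, as long as the correlations stay away from $\pm1$.
On graphs of subexponential growth, we identify the small-noise limit of
$\rho$: it is $\lim_k\lim_n\|J^k\|^{1/k}$, whenever this quantity exists
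and exceeds the largest absolute correlation. In our examples it is
larger than the noiseless value by an arbitrary factor.
\end{abstract}

\section{Introduction}

Road traffic can be monitored without fixed sensors, by letting a small
fleet of probe vehicles report what they meet. Most links are then
unobserved at any given time, and their state has to be inferred with
the help of past records. Furtlehner, Lasgouttes and de La
Fortelle~\cite{FLF} proposed to store these records in an Ising model on
a space-time graph, chosen so that the historical marginals are a fixed
point of belief propagation (BP), and to run BP again whenever
observations arrive.

This fixed point has to be stable. It is shown
in~\cite[Proposition~4.5]{FLF} that linear stability means $\rho(J)<1$,
where $\rho$ is the spectral radius and $J$ is a matrix built from the
data alone. Multiplying all correlations by $\epsilon$ multiplies $J$ by
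$\epsilon$, so that there is a critical value $\epsilon_c=1/\rho(J)$,
which plays the role of an inverse temperature. The analysis is made for
exact data, and the effect of noise in the records is explicitly left
aside in~\cite[Section~5.1]{FLF}.

The criterion is by now well understood from a qualitative point of
view. It has been related to the Hessian of the Bethe free
energy~\cite{MK05,WF}, some marginals are known to violate it for every
choice of the model~\cite{PAM}, and sufficient conditions are
available~\cite{MK07,MLF}. These conditions only involve the absolute
values of the interactions. They do not tell us, for a general stable
fixed point, how large its basin of attraction is, or how much data is
needed to locate $\epsilon_c$.

We address these questions for binary variables, pairwise interactions
and parallel updates. Let $n$ be the number of vertices.
\begin{itemize}
\item In the worst case, both answers are exponential in $n$
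  (Proposition~\ref{prop:toy}). We exhibit exact marginals of a joint
  law, on space-time graphs of bounded degree, such that $\rho(J)$ is as
  small as we wish and yet another fixed point lies at distance
  $e^{-cn}$. An observation of strength $e^{-cn}$ destroys both fixed
  points. No procedure can distinguish this law from one with
  $\rho(J)>3/2$ using fewer than $e^{cn}$ samples. The degree bound
  depends on the value required of $\rho(J)$, and the data depend on
  time and have correlations of both signs. Matching bounds for the
  basin and for the number of samples are elementary
  (Proposition~\ref{prop:worst}).
\item Suppose that the correlations carry independent noise of bounded
  density. Then, on every graph, the powers of $J$ grow at most at the
  rate given by the larger of $\rho(J)$ and the largest absolute
  correlation, up to a margin and a polynomial prefactor
  (Proposition~\ref{prop:transient}). For bounded degrees and
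  non-degenerate data, this gives a basin of inverse polynomial radius
  (Proposition~\ref{prop:basin}).
\item On graphs of subexponential growth, which include long time
  windows over a fixed road network, weak noise drives $\rho(J)$ to a
  local quantity $\rho_*$, provided that $\rho_*$ exceeds the largest
  absolute correlation (Proposition~\ref{prop:limit}). The critical
  value for noisy data is thus $1/\rho_*$. Our example shows that it can
  be smaller than $1/\rho(J)$ by any factor.
\end{itemize}

It is classical that a non-normal matrix can have large transients and a
sensitive spectrum. For Toeplitz matrices, it is also classical that the
limits of large size and small perturbation do not commute; see
\cite{TE} for both facts. Our example shows that this can happen for the
very constrained matrices $J$, and that it affects the nonlinear
algorithm. It is also known that noise regularizes a matrix when it is
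added to all entries~\cite{Sn,BGKS}, or to a sparse set of entries at
random positions~\cite{SSZ}. These results do not apply here, because
noise in the data only changes the entries of $J$ that the graph allows.
For general matrices such noise need not help: a Jordan block stays
nilpotent when its non-zero entries are perturbed (see also~\cite{Si}).
Our proof relies instead on the symmetry of correlations. Its use of
fractional moments is borrowed from localization theory~\cite{AM}. A
smoothed analysis of a different algorithm, max-product BP for matchings
and flows, can be found in~\cite{BCMR}.

Section~\ref{sec:model} recalls the model, and
Section~\ref{sec:problem} states the problem. The results on noisy data
are proved in Section~\ref{sec:noise}. Section~\ref{sec:toy} contains
the example, and Section~\ref{sec:conclusion} lists some open questions.

\section{Historical data and the Bethe approximation}\label{sec:model}

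Let $\G=(\V,\E)$ be a finite simple graph with $n$ vertices. We write
$\V(\alpha)$ for the set of neighbors of $\alpha$, $q_\alpha$ for its
degree and $d$ for the graph distance. In a \emph{space-time graph}, the
vertices are pairs (link, time), the links belong to a fixed finite set
$\mathcal L$, and edges join equal or consecutive times. Each vertex
carries a congestion variable $\tau_\alpha\in\{0,1\}$.

The data are strictly positive pair laws $\hat p_{\alpha\beta}$ on the
edges, with common one-vertex marginals $\hat p_\alpha$. Denote by
$\hat\EE$ the corresponding expectations and by $\sigma_\alpha^2$ the
variance of $\tau_\alpha$, and set
\[
 \xi_\alpha\egaldef\frac{\tau_\alpha-\hat p_\alpha(1)}{\sigma_\alpha},
 \qquad r_{\alpha\beta}\egaldef\hat\EE[\xi_\alpha\xi_\beta]\in(-1,1).
\]
The model of~\cite{FLF}, also known as pseudo-moment
matching~\cite{WJW}, has factors
\[
 \phi_\alpha=\hat p_\alpha\,e^{h_\alpha\xi_\alpha},\qquad
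 \psi_{\alpha\beta}=\frac{\hat p_{\alpha\beta}}{\hat p_\alpha\hat p_\beta}
 =1+r_{\alpha\beta}\,\xi_\alpha\xi_\beta .
\]
The field $h$ represents real-time observations, and is zero unless
stated otherwise. If the message from $\alpha$ to $\beta$ is written, up
to normalization, as $\exp(u_{\alpha\to\beta}\xi_\beta)$, the BP update
is
\begin{equation}\label{eq:bp}
 \Theta(u)_{\alpha\to\beta}=\sigma_\beta\log
 \frac{\hat\EE[e^{U\xi_\alpha}\mid\tau_\beta=1]}
      {\hat\EE[e^{U\xi_\alpha}\mid\tau_\beta=0]},
 \qquad
 U=h_\alpha+\sum_{\gamma\in\V(\alpha)\setminus\{\beta\}}u_{\gamma\to\alpha}.
\end{equation}
For $h=0$, the \emph{historical fixed point} $u=0$ has beliefs $\hat p$.

We shall need the variational description of fixed
points~\cite{YFW,WT}. Let $\Lambda^*_\alpha$ and
$\Lambda^*_{\alpha\beta}$ be the Legendre transforms of the cumulant
generating functions of $\xi_\alpha$ and $(\xi_\alpha,\xi_\beta)$ under
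$\hat p$. As a function of the means $y_\alpha$ of the $\xi_\alpha$, the
Bethe free energy is
\begin{equation}\label{eq:F}
 F(y)\egaldef\sum_{\{\alpha,\beta\}\in\E}\Lambda^*_{\alpha\beta}(y_\alpha,y_\beta)
 -\sum_{\alpha\in\V}(q_\alpha-1)\Lambda^*_\alpha(y_\alpha).
\end{equation}
The fixed points of~\eqref{eq:bp} are in bijection with the solutions of
$\nabla F(y)=h$, through
\begin{equation}\label{eq:uy}
 u_{\beta\to\alpha}=\frac{\partial}{\partial y_\alpha}
 \bigl[\Lambda^*_\alpha(y_\alpha)-\Lambda^*_{\alpha\beta}(y_\alpha,y_\beta)\bigr].
\end{equation}
Indeed, these equations together state that the belief at $\alpha$ and
the beliefs on all edges at $\alpha$ give the same mean $y_\alpha$ to
$\xi_\alpha$.

\section{The stability problem}\label{sec:problem}

\subsection{The linearized algorithm}

The Jacobian of~\eqref{eq:bp} at the historical fixed point is
\[
 (Ju)_{\alpha\to\beta}=r_{\alpha\beta}
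 \sum_{\gamma\in\V(\alpha)\setminus\{\beta\}}u_{\gamma\to\alpha}.
\]
It is conjugate to the matrix of~\cite{FLF} by a diagonal matrix.
Throughout, $\|\cdot\|$ is the supremum norm, or the associated operator
norm (largest absolute row sum), and $\|\cdot\|_2$ is the Euclidean one.

For $z\in\mathbb C$, put $x_{\alpha\beta}=zr_{\alpha\beta}$; we only use
values of $z$ for which all $|x_{\alpha\beta}|<1$. Define a complex
symmetric matrix $H(z)$, indexed by $\V$, by
\begin{equation}\label{eq:H}
 (H(z)y)_\beta\egaldef y_\beta-\sum_{\alpha\in\V(\beta)}x_{\alpha\beta}\theta_{\alpha\beta},
 \qquad
 \theta_{\alpha\beta}\egaldef\frac{y_\alpha-x_{\alpha\beta}y_\beta}{1-x_{\alpha\beta}^2},
\end{equation}
and let $\chi(z)\egaldef H(z)^{-1}$. The Hessian of
$\Lambda^*_{\alpha\beta}$ at $0$ is the inverse covariance matrix of
$(\xi_\alpha,\xi_\beta)$, so $H(1)=\nabla^2F(0)$. Hence
$\chi_{\alpha\beta}(1)$ is the linear response of the belief at $\alpha$
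to an observation at $\beta$. By~\cite[Theorem~2]{WF},
\begin{equation}\label{eq:ihara}
 \det(I-zJ)=\det H(z)\prod_{e\in\E}(1-x_e^2).
\end{equation}

To relate the two inverses, write
$(Oy)_{\alpha\to\beta}=r_{\alpha\beta}y_\alpha$,
$(Su)_\beta=\sum_\alpha u_{\alpha\to\beta}$,
$(Ru)_{\alpha\to\beta}=r_{\alpha\beta}u_{\beta\to\alpha}$ and
$L=(I+zR)^{-1}$. Then $J=OS-R$ and $H(z)=I-zSLO$, and the Woodbury
identity gives
\begin{equation}\label{eq:wood}
 \chi(z)=I+zS(I-zJ)^{-1}O,\qquad (I-zJ)^{-1}=L+zLO\,\chi(z)\,SL .
\end{equation}
The first formula shows that $\chi_{\alpha\beta}$ vanishes at $z=0$ to
order at least $d(\alpha,\beta)$.

\subsection{Statement of the problem}

Call \emph{radius of attraction} the supremum of the numbers $s\ge0$
such that $\Theta^k(u)\to0$ whenever $\|u\|\le s$. There are two
questions:
\begin{itemize}
\item how large is the radius of attraction when $\rho(J)$ is well below $1$?
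\item how does $\rho(J)$ react to small errors in the data?
\end{itemize}
Standard linear algebra gives the following answers.

\begin{prop}\label{prop:worst}
Assume that $q_\alpha\le q$ and $\sigma_\alpha\ge\sigma>0$ for all
$\alpha$. There is a constant $C=C(q,\sigma)$ such that:
\begin{enumerate}
\item[(i)] if $\|J^k\|\le A\lambda^k$ for all $k\ge0$, with
  $0<\lambda<1$, the radius of attraction is at least
  $(1-\lambda)\sigma^2/(qA)^2$;
\item[(ii)] if $\rho(J)\le1/2$, it is at least $e^{-Cn}$;
\item[(iii)] $e^{Cn}$ independent samples of each pair suffice to
  estimate $\rho(J)$ within $1/4$, with probability at least $2/3$.
\end{enumerate}
\end{prop}

\begin{proof}
The second derivative of~\eqref{eq:bp} in $U$ is $\sigma_\beta$ times a
difference of two variances of $\xi_\alpha$, each at most
$1/(4\sigma^2)$. Hence $\|\Theta(u)-Ju\|\le q^2\|u\|^2/(16\sigma^2)$.
The norm $|u|=\sup_k\lambda^{-k}\|J^ku\|$ satisfies
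$\|u\|\le|u|\le A\|u\|$ and
\[
 |\Theta(u)|\le\Bigl(\lambda+\frac{Aq^2}{16\sigma^2}|u|\Bigr)|u|,
\]
which proves (i).

Let $m\le qn$ be the size of $J$, and note that $\|J\|_2\le q-1$. If
$\rho(J)\le1/2$ and $|\zeta|=3/4$, then $|\det(\zeta I-J)|\ge4^{-m}$, so
$\|(\zeta I-J)^{-1}\|_2\le(4q)^m$. Cauchy's formula gives
$\|J^k\|\le\sqrt m\,(4q)^m(3/4)^k$, and (ii) follows from (i).

By Elsner's theorem~\cite{El}, the Hausdorff distance between the
spectra of two matrices $J,J'$ of size $m$ is at most
$(\|J\|_2+\|J'\|_2)^{1-1/m}\|J-J'\|_2^{1/m}$. It is thus enough to know
the pair laws within $e^{-O(n)}$, and (iii) follows from Hoeffding's
inequality.
\end{proof}

We shall see in Section~\ref{sec:toy} that (ii) and (iii) cannot be
improved, except for the value of $C$.

\section{Some general properties of Belief Propagation on noisy data}\label{sec:noise}

In Sections~\ref{sec:apriori} and~\ref{sec:transient}, the graph is
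arbitrary, the one-vertex marginals are fixed, and the correlations are
random. We assume, for some $\delta>0$ and $\bar r<1$, that
\begin{equation}\label{eq:noise}
 \text{the $r_e$, $e\in\E$, are independent, lie in $[-\bar r,\bar r]$
 and have densities at most $1/\delta$.}
\end{equation}
Statements about $J$ and $\chi$ do not require these numbers to come
from positive pair laws. For $0<\omega\le1$, the graph enters through
\[
 \Gamma_\omega\egaldef\max_{\alpha\in\V}\sum_{\gamma\in\V}
 q_\gamma^2\,\omega^{2d(\alpha,\gamma)} .
\]
One always has $\Gamma_1\le n^3$. On space-time graphs, $\Gamma_\omega$
is bounded independently of the length of the time window as soon as
$\omega<1$.

\subsection{A bound on the response}\label{sec:apriori}

The key observation is that the derivative of $\chi_{\alpha\alpha}$ with
respect to a correlation is quadratic in the entries of $\chi$, whereas
its logarithmic derivative is rarely large.

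\begin{prop}\label{prop:apriori}
Assume~\eqref{eq:noise}, and let $z\in\mathbb C$ and $\omega\in(0,1]$
satisfy $a\egaldef|z|\bar r/\omega<1$. Then $H(z)$ is almost surely
invertible and, for all $\alpha,\beta\in\V$ and $s>0$,
\[
 \PP\bigl(|\chi_{\alpha\beta}(z)|>1+s\bigr)\le
 \frac{64\,\Gamma_\omega}{(1-a)\,\delta s}.
\]
\end{prop}

\begin{proof}
The determinant~\eqref{eq:ihara} is a polynomial in the $r_e$, equal to
$1$ at the origin, so it is almost surely non-zero. We may assume that
$\G$ is connected and has at least one edge. Let $y$ be the column of
$\chi(z)$ of index $\alpha$, and define $\theta$ by~\eqref{eq:H}.

Consider first the dependence on a single edge $e=\{\gamma,\gamma'\}$,
with $x=zr_e$. Its contribution to $H(z)$ is
\begin{equation}\label{eq:edge}
 \frac{x}{1-x}\,\Pi_--\frac{x}{1+x}\,\Pi_+,
\end{equation}
where $\Pi_\pm$ is the orthogonal projection on
$\1_\gamma\pm\1_{\gamma'}$. Since $H(z)$ is symmetric,
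\begin{equation}\label{eq:deriv}
 \partial_e\chi_{\alpha\alpha}\egaldef
 \frac{\partial\chi_{\alpha\alpha}}{\partial r_e}
 =-y\tp\frac{\partial H}{\partial r_e}\,y
 =\frac z2\Bigl[\Bigl(\frac{y_\gamma+y_{\gamma'}}{1+x}\Bigr)^2
   -\Bigl(\frac{y_\gamma-y_{\gamma'}}{1-x}\Bigr)^2\Bigr]
 =2z\,\theta_{\gamma\gamma'}\theta_{\gamma'\gamma}.
\end{equation}
The projections $\Pi_\pm$ have rank one, so each minor of $H(z)$ is
affine in each of the two coefficients of~\eqref{eq:edge}. After
multiplication by $1-x^2$, it is a polynomial of degree at most $2$ in
$r_e$. Therefore, when the other correlations are fixed,
$\chi_{\alpha\alpha}$ is a ratio of two such polynomials. If
$|\partial_e\chi_{\alpha\alpha}|>v\,|\chi_{\alpha\alpha}|$ for some
$v>0$, this ratio is not identically zero, and $r_e$ lies within $4/v$
of one of the at most four roots of the two polynomials. Hence
\begin{equation}\label{eq:logder}
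 \PP\bigl(|\partial_e\chi_{\alpha\alpha}|>v\,|\chi_{\alpha\alpha}|\bigr)
 \le\frac{32}{\delta v}.
\end{equation}

Suppose now that $|y_\beta|>1+s$. We look for an edge
where~\eqref{eq:deriv} is large. Put
$d(\gamma)=\min(d(\alpha,\gamma),d(\beta,\gamma))$, and let $\gamma$
achieve the maximum $Y$ of $\omega^{d(\gamma)}|y_\gamma|$. Then
$Y\ge|\chi_{\alpha\alpha}|$ and $Y>1+s$. Every neighbor $\gamma'$ of
$\gamma$ has $|y_{\gamma'}|\le|y_\gamma|/\omega$, so that
\[
 |\theta_{\gamma\gamma'}|\ge\tfrac12(1-a)|y_\gamma|.
\]
On the other hand, the equation $H(z)y=\1_\alpha$, read at $\gamma$,
gives
$\sum_{\gamma'}|x_{\gamma\gamma'}\theta_{\gamma'\gamma}|\ge|y_\gamma|-1$.
Using~\eqref{eq:deriv} and $|z|\ge|x_{\gamma\gamma'}|$, we obtain
\[
 \sum_{e\ni\gamma}|\partial_e\chi_{\alpha\alpha}|
 \ge(1-a)|y_\gamma|(|y_\gamma|-1)
 \ge(1-a)\,\omega^{-2d(\gamma)}Y(Y-1)
 >(1-a)\,\omega^{-2d(\gamma)}s\,|\chi_{\alpha\alpha}|.
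\]
So the event in~\eqref{eq:logder} occurs for some vertex $\gamma$ and
some edge $e\ni\gamma$, with the deterministic threshold
$v=(1-a)s\,\omega^{-2d(\gamma)}/q_\gamma$. A union bound concludes the
proof, since
$\sum_\gamma q_\gamma^2\omega^{2d(\gamma)}\le2\Gamma_\omega$.
\end{proof}

\subsection{Transients and basin of attraction}\label{sec:transient}

Proposition~\ref{prop:apriori} holds whether the fixed point is stable
or not. Stability adds analyticity in $z$, which turns a bound on a
circle into a bound on Taylor coefficients.

\begin{prop}\label{prop:transient}
Assume~\eqref{eq:noise}, and let $\lambda>\bar r$ and
$\omega\in(\bar r/\lambda,1]$. There is a constant
$C=C(\bar r,\lambda,\omega)$ such that, for all oriented edges $e,f$ and
all $s>0$,
\begin{equation}\label{eq:transient}
 \PP\Bigl(\rho(J)<\lambda\text{ and }
 |(J^k)_{ef}|>s\,(k+1)^2\lambda^k\text{ for some }k\ge0\Bigr)
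 \le C\sqrt{\frac{\Gamma_\omega}{\delta s}}.
\end{equation}
If $\lambda<1$, the same bound holds, for distinct vertices
$\alpha,\beta$, for the probability that $\rho(J)<\lambda$ and
$|\chi_{\alpha\beta}(1)|>s\,\lambda^{d(\alpha,\beta)}$.
\end{prop}

\begin{proof}
We may assume that $\E\ne\emptyset$, so that $\Gamma_\omega\ge1$;
also~\eqref{eq:noise} forces $\delta\le2$. Let $|z|=1/\lambda$.
Integrating the tail bound of Proposition~\ref{prop:apriori} gives
$\EE|\chi_{\alpha\beta}(z)|^{1/2}\le C\sqrt{\Gamma_\omega/\delta}$. The
matrix $L$ only mixes the two orientations of each edge, and its
absolute row and column sums are at most $(1-\bar r/\lambda)^{-1}$.
By~\eqref{eq:wood},
\[
 |(I-zJ)^{-1}_{ef}|\le(1-\bar r/\lambda)^{-2}
 \Bigl(1+\max_{\alpha\in e,\ \beta\in f}|\chi_{\alpha\beta}(z)|\Bigr).
\]
Let $G(z)$ be either $(I-zJ)^{-1}_{ef}$ or, for $\alpha,\beta$ in the
same component, $\chi_{\alpha\beta}(z)/(\lambda z)^{d(\alpha,\beta)}$.
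Set
\[
 X\egaldef\Bigl(\frac1{2\pi}\int_0^{2\pi}
 |G(e^{i\vartheta}/\lambda)|^{1/2}\,d\vartheta\Bigr)^2 .
\]
In both cases Fubini's theorem gives
$\EE X^{1/2}\le C\sqrt{\Gamma_\omega/\delta}$.

On the event $\rho(J)<\lambda$, the function $G$ is analytic in a
neighborhood of the disk $|z|\le1/\lambda$, so $|G|^{1/2}$ is
subharmonic there. Bounding the Poisson kernel, we get
\begin{equation}\label{eq:poisson}
 |G(z)|\le\Bigl(\frac{1+\lambda|z|}{1-\lambda|z|}\Bigr)^2X,
 \qquad|z|<1/\lambda .
\end{equation}
For the first choice of $G$, Cauchy's estimate on the circle
$\lambda|z|=k/(k+1)$ yields $|(J^k)_{ef}|\le3(2k+1)^2\lambda^kX$ for all
$k\ge0$. For the second, take $z=1$ in~\eqref{eq:poisson}. Both claims
follow from Markov's inequality.
\end{proof}

The second claim limits the prediction horizon. On a space-time graph
with $\rho(J)<\lambda<1$, the linear response to an observation is
typically negligible beyond $O(\log(1/\delta))$ time steps, however long
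the window. The first claim has the following consequence for the
nonlinear algorithm.

\begin{prop}\label{prop:basin}
Assume~\eqref{eq:noise}, with almost surely positive pair laws,
$q_\alpha\le q$ and $\sigma_\alpha\ge\sigma>0$. Let $\bar r<\lambda<1$.
There is $c=c(q,\sigma,\bar r,\lambda)>0$ such that, for every
$\eta\in(0,1)$, with probability at least $1-\eta$, either
$\rho(J)\ge\lambda$ or the radius of attraction is at least
$c\,\delta^2\eta^4n^{-12}$.
\end{prop}

\begin{proof}
Apply~\eqref{eq:transient} to each of the at most $(qn)^2$ pairs
$(e,f)$, with $\omega=1$ and $s=C'n^5/(\delta\eta^2)$ for a large
constant $C'$. Outside an event of probability $\eta$, the inequality
$\rho(J)<\lambda$ implies $\|J^k\|\le A((1+\lambda)/2)^k$ for all $k$,
with $A=O(n^6/(\delta\eta^2))$. Now use
Proposition~\ref{prop:worst}(i).
\end{proof}

\subsection{The critical temperature on long windows}

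Consider a sequence of deterministic data sets on graphs $\G_T$, with
Jacobians $J_T$ and correlations bounded in modulus by $\bar r<1$. We
call it \emph{regular} if
\begin{itemize}
\item all balls of radius $k$ in all the $\G_T$ have at most $g(k)$
  vertices, where $g(k)^{1/k}\to1$;
\item $\|J_T^k\|$ has a limit as $T\to\infty$, for each $k$.
\end{itemize}
Space-time graphs satisfy the first condition with
$g(k)=(2k+1)|\mathcal L|$. Given the first condition, the second one
always holds along a subsequence. By submultiplicativity, we can define
\begin{equation}\label{eq:rhostar}
 \rho_*\egaldef\lim_{k\to\infty}\lim_{T\to\infty}\|J_T^k\|^{1/k}
 =\inf_{k\ge1}\lim_{T\to\infty}\|J_T^k\|^{1/k}.
\end{equation}
This is a local quantity, since $\|J_T^k\|$ is determined by the data in
balls of radius $k+1$. Taking the limit in $k$ first would give
$\rho(J_T)$, and $\limsup_T\rho(J_T)\le\rho_*$.

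By \emph{noise of size $\delta$}, we mean that the $r_e$ are replaced by
independent variables $\tilde r_e\in[r_e-\delta,r_e+\delta]$ with
densities at most $1/\delta$, for instance uniform ones. Let
$\tilde J_T$ be the resulting matrix. Such noise exchanges the two
limits.

\begin{prop}\label{prop:limit}
Consider a regular sequence with $\rho_*>\bar r$. For every $\eta>0$
there is $\delta_0>0$ such that, under any noise of size
$\delta\in(0,\delta_0)$,
\[
 \limsup_{T\to\infty}\
 \PP\bigl(|\rho(\tilde J_T)-\rho_*|>\eta\bigr)\le\delta .
\]
\end{prop}

\begin{proof}
Degrees are at most $q=g(1)$, so $\|\tilde J_T-J_T\|\le q\delta$. Let
$\lambda_+>\rho_*$. By~\eqref{eq:rhostar} there is $A=A(\lambda_+)$ such
that, for all large $T$, $\|J_T^k\|\le A\lambda_+^k$ for every $k\ge0$.
Expanding the product gives
\begin{equation}\label{eq:expand}
 \|\tilde J_T^k-J_T^k\|\le A\bigl[(\lambda_++Aq\delta)^k-\lambda_+^k\bigr].
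\end{equation}
Thus $\rho(\tilde J_T)\le\lambda_++Aq\delta$. The choice
$\lambda_+=\rho_*+\eta/2$ shows that $\rho(\tilde J_T)\le\rho_*+\eta$
surely, for small $\delta$ and large $T$.

For the lower bound, we may assume that $\lambda=\rho_*-\eta>\bar r$.
Set
\[
 b=\frac4{\log(\rho_*/\lambda)},\qquad
 k=\lceil b\log(1/\delta)\rceil,\qquad
 \lambda_+=\rho_*e^{1/(2b)} .
\]
Then $(\rho_*/\lambda)^k\ge\delta^{-4}$ and
$(\lambda_+/\rho_*)^k=O(\delta^{-1/2})$ as $\delta\to0$. The right-hand
side of~\eqref{eq:expand} is therefore $O(k\delta^{1/2}\rho_*^k)$.

For large $T$, \eqref{eq:rhostar} gives $\|J_T^k\|\ge\rho_*^k/2$. Each
row of $J_T^k$ has at most $qg(k)$ non-zero entries. So there is a
deterministic pair $(e,f)$ with $|(J_T^k)_{ef}|\ge\rho_*^k/(2qg(k))$.
Since $g(k)=\delta^{-o(1)}$, every realization of the noise satisfies,
for small $\delta$,
\[
 |(\tilde J_T^k)_{ef}|\ge\delta^{1/4}\rho_*^k>\delta^{-7/2}(k+1)^2\lambda^k .
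\]
Fix $\bar r'\in(\bar r,\min(\lambda,1))$ and
$\omega\in(\bar r'/\lambda,1)$. For small $\delta$, the noisy
correlations satisfy~\eqref{eq:noise} with $\bar r'$, and
$\Gamma_\omega\le q^2\sum_ig(i)\omega^{2i}$ is bounded uniformly in $T$.
Then~\eqref{eq:transient} with $s=\delta^{-7/2}$ gives
$\PP(\rho(\tilde J_T)<\lambda)=O(\delta^{5/4})$, which is less than
$\delta$ for small $\delta$.
\end{proof}

\paragraph{Remark} Neither the growth condition nor the inequality
$\rho_*>\bar r$ can be dropped. On a finite tree $J$ is nilpotent,
whatever the noise. With all correlations equal to $\bar r$, long paths
have $\rho_*=\bar r$, and large balls of the $3$-regular tree have
$\rho_*=2\bar r$.

\section{A toy model with fragile stability}\label{sec:toy}

\subsection{Description of the model}

Fix an integer $j\ge20$, and put
\[
 K=j^2-j+1,\qquad\kappa=2/K .
\]
For $T\ge3$, the graph $\G_T$ has time layers $t=0,\dots,N$, where
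$N=jT$. Layer $t$ contains a set $\A_t$ of $\nu_t$ \emph{main} vertices.
Every vertex of $\A_t$ is joined to every vertex of $\A_{t+1}$, with
correlation $\kappa$. For each unordered pair of vertices of $\A_t$,
the layer also contains $m_t$ \emph{auxiliary} vertices of degree $2$.
Each of them is joined to one member of the pair with correlation
$\kappa$ and to the other with correlation $-\kappa$. The numbers
$\nu_t$ and $m_t$ are given in Table~\ref{tab:toy}, together with the
degree $Q_t+1=\nu_{t-1}+\nu_{t+1}+m_t(\nu_t-1)$ of the main vertices
(with $\nu_{-1}=\nu_{N+1}=0$).

\begin{table}[ht]
\centering
\begin{tabular}{|c||c|c|c|c|c|c|c|}
\hline
$t$ & $0$ & $1$ & $2,\dots,T-1$ & $T$ & $T+1$ & $T+2,\dots,N-1$ & $N$\\
\hline
$\nu_t$ & $1$ & $K$ & $K$ & $K$ & $j$ & $j$ & $j$\\
$m_t$ & $0$ & $K$ & $K-1$ & $j-1$ & $0$ & $j-1$ & $0$\\
$Q_t$ & $K-1$ & $K^2$ & $K^2$ & $Kj$ & $j^2$ & $j^2$ & $j-1$\\
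\hline
\end{tabular}
\caption{The layers of $\G_T$.}\label{tab:toy}
\end{table}

These values are chosen so that
\begin{equation}\label{eq:match}
 Q_t=\nu_t\nu_{t+1},\qquad 1\le t<N .
\end{equation}
As a result, a perturbation that is constant on each $\A_t$ travels
forward in time without echo, as it would on a tree with exponentially
many vertices. It is doubled at each step until time $T$. It is then
damped, and is negligible when it reaches the end of the window.

The data are the marginals of a strictly positive joint law $P_T$. Draw
a hidden Bernoulli variable of parameter $1/3$, the global state of the
traffic. Independently of each other, the main vertices copy it with
probability $\sqrt\kappa$, and otherwise take a fresh Bernoulli$(1/3)$
value. Any two main vertices then have correlation $\kappa$. Given the
main vertices, the auxiliary ones are independent. One with positive
neighbor $\alpha$ and negative neighbor $\beta$ takes the value $1$ with
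probability
\[
 \frac13+\frac{\kappa}{1-\kappa}(\tau_\alpha-\tau_\beta).
\]
It has mean $1/3$, and its correlations with $\alpha$ and $\beta$ are
$\kappa$ and $-\kappa$, as required.

In this section, $c$, $C$ and the constants implied by $O(\cdot)$ are
positive and depend only on $j$. The layers have bounded size, so $\G_T$
is a space-time graph over a fixed set of links, with $T\le n\le CT$.
Its degrees are at most $K^2+1$. The sequence is regular, because the
value of $\|J_T^k\|$ no longer changes once $T$ is large compared with
$k$.

\begin{prop}\label{prop:toy}
For all large $T$, the marginals of $P_T$ have the following properties.
\begin{enumerate}
\item[(i)] The historical fixed point is stable, with
  $\rho(J_T)\le4/(j-1)$.
\item[(ii)] There is another fixed point, with $0<\|u\|\le C4^{-T}$. In
  particular the radius of attraction is at most $C4^{-T}$.
\item[(iii)] If a field $h\in[C16^{-T},c]$ is applied at a single vertex
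  of $\A_T$, no fixed point has $\|y\|_2\le c$.
\item[(iv)] There is a law $P'_T$, at total variation distance at most
  $(2/3)^T$ from $P_T$, whose Jacobian on $\G_T$ has a real eigenvalue
  larger than $3/2$. Any test that tells $P_T$ from $P'_T$ with both
  error probabilities at most $1/3$ needs at least $\frac13(3/2)^T$
  independent samples of the whole configuration.
\end{enumerate}
Moreover $\rho_*\ge2$. Hence, for each sufficiently small $\delta>0$,
noise of size $\delta$ gives $\rho(\tilde J_T)>3/2$ with probability at
least $1-2\delta$ for all large $T$.
\end{prop}

\subsection{Spectrum of the Jacobian}

\begin{proof}[Proof of (i)]
Put $x=z\kappa$. All correlations have modulus $\kappa$, so
\[
 M(x)\egaldef(1-x^2)H(z)=I-xB+x^2Q,
\]
where $B$ is the signed adjacency matrix and
$Q=\operatorname{diag}(q_\alpha-1)$. The space $\mathcal S$ with
orthonormal basis $\1_{\A_t}/\sqrt{\nu_t}$, $0\le t\le N$, is invariant
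under $B$ and $Q$, because the two signs at an auxiliary vertex cancel.
Its orthogonal complement is the sum over $t$ of the spaces of functions
supported by layer $t$ and of sum zero on $\A_t$. Each of these spaces
is invariant as well.

The signed incidence matrix $Z$ between the main and the auxiliary
vertices of layer $t$ satisfies $ZZ\tp=m_t(\nu_tI-\1\1\tp)$. So, in an
orthonormal basis of $\mathcal S^\perp$, the matrix $M(x)$ is block
diagonal. If $m_t=0$, the blocks of layer $t$ are scalars $1+Q_tx^2$,
with $Q_t\le j^2$. If $m_t>0$, they are scalars $1+x^2$ and matrices
\begin{equation}\label{eq:blocks}
 \begin{pmatrix}1+Q_tx^2&-x\sqrt{m_t\nu_t}\\-x\sqrt{m_t\nu_t}&1+x^2\end{pmatrix}.
\end{equation}
The determinant of~\eqref{eq:blocks} is $1+b_tx^2+Q_tx^4$, where
$b_t=Q_t+1-m_t\nu_t\in\{1,j+1,K+1\}$. Since $b_t\le j^2$ and
$Q_t\le j^4$, all blocks are invertible for $|x|\le1/(2j)$.

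On $\mathcal S$, the matrix $M(x)$ is tridiagonal, with diagonal entries
$1+Q_tx^2$ and off-diagonal entries $-xa_t$, where
$a_t\egaldef\sqrt{\nu_t\nu_{t+1}}$. Let $D_t$ be its principal minor on
the indices $t,\dots,N$, with $D_{N+1}=1$. By~\eqref{eq:match}, the
three-term recurrence for these minors reads
$D_t-D_{t+1}=Q_tx^2(D_{t+1}-D_{t+2})$ for $1\le t<N$. Writing
$\pi_t=\prod_{i=t}^N(Q_ix^2)$, we find
\[
 D_1=1+\sum_{t=1}^N\pi_t,\qquad D_0=(1-x^2)D_1+Kx^2\pi_1 .
\]
Let $|x|\le1/(2j)$. For $t>T$ we have $|\pi_t|\le4^{-(N-t+1)}$, and
these terms add up to at most $1/3$. For $t\le T$,
\[
 |\pi_t|\le(j^2/4)^T4^{-(N-T)}=(j^24^{-j})^T\le10^{-9T}.
\]
As $K|x|^2\le1/4$, it follows that $|D_0|>1/2$. By~\eqref{eq:ihara},
$\rho(J_T)\le2j\kappa\le4/(j-1)$.
\end{proof}

\subsection{Sensitivity to the data}

Let now $z\in(1/2,1]$ be real, and $x=z\kappa$. The blocks of $M(x)$ on
$\mathcal S^\perp$ have positive diagonal entries and determinants, so
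they are positive definite. For $v\in\mathcal S$ with coordinates
$v_0,\dots,v_N$, relation~\eqref{eq:match} gives
\begin{equation}\label{eq:form}
 v\tp M(x)v=(1-x^2)v_0^2+\sum_{t=0}^{N-1}(v_{t+1}-xa_tv_t)^2+(j-1)x^2v_N^2 .
\end{equation}
Hence $H(z)$ is positive definite. The coefficients in~\eqref{eq:form}
satisfy
\begin{equation}\label{eq:gain}
 xa_0=\frac{2z}{\sqrt K},\qquad xa_t=2z\quad(1\le t<T),\qquad
 xa_t\le2\sqrt{j/K}\le\frac12\quad(T\le t<N).
\end{equation}
Define $v^{z}\in\mathcal S$ by $v^z_T=1$ and $v^z_{t+1}=xa_tv^z_t$ for
all $t$. This vector is localized around time $T$, in the same way as
the zero mode at a domain wall of a dimerized chain~\cite{SSH}. It
cancels the sum in~\eqref{eq:form}. Since $v^z_0=\sqrt K(2z)^{-T}$ and
$v^z_N\le2^{-(N-T)}$,
\begin{equation}\label{eq:soft}
 (v^z)\tp H(z)\,v^z\le C(2z)^{-2T},\qquad\|v^z\|_2\ge1 .
\end{equation}

\begin{proof}[Proof of (iv)]
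Choose an auxiliary vertex in layer $T$. Define $P'_T$ by replacing its
value, with probability $\delta_T=(2/3)^T$, by an independent
Bernoulli$(1/3)$ variable. This multiplies its two correlations by
$1-\delta_T$ and changes no other data. Let $H'$ be the new
matrix~\eqref{eq:H}, and take $z=2/3$. The function $v^z$ vanishes at
the chosen vertex and equals $K^{-1/2}$ at its two neighbors. At each of
these neighbors the diagonal entry of $H(z)$ has decreased by at least
$\delta_Tx^2$. So, for large $T$,
\[
 (v^z)\tp H'(z)\,v^z\le C(9/16)^T-2x^2\delta_T/K<0 .
\]
Since $H'(0)=I$, the matrix $H'$ is singular at some point of $(0,2/3)$.
By~\eqref{eq:ihara}, the new Jacobian has a real eigenvalue larger than
$3/2$.

For $k$ independent samples, the total variation distance between the
two laws is at most $k\delta_T$. A test with both error probabilities at
most $1/3$ requires it to be at least $1/3$.
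\end{proof}

\begin{proof}[Proof of the last assertion]
Suppose that $\rho_*<2$, and choose $z\in(1/2,1]$ with $z\rho_*<1$.
By~\eqref{eq:rhostar}, $\|(I-zJ_T)^{-1}\|$ stays bounded as
$T\to\infty$. By~\eqref{eq:wood} so does $\|\chi(z)\|$, and therefore
the largest eigenvalue of the positive definite matrix $\chi(z)$. This
contradicts~\eqref{eq:soft}. Hence $\rho_*\ge2>\kappa$, and
Proposition~\ref{prop:limit} applies with $\eta=1/4$.
\end{proof}

\paragraph{Remark} Damping does not stabilize the fixed point of $P'_T$,
since the offending eigenvalue is real and larger than $1$. The negative
correlations are essential to this sensitivity. If all $r_e$ are
non-negative, the Perron--Frobenius theorem shows that a relative error
$\delta$ on the $r_e$ changes $\rho(J)$ by a factor in
$[1-\delta,1+\delta]$.

\subsection{The nearby fixed point}

\begin{proof}[Proof of (ii) and (iii)]
Take $z=1$, and write $H=H(1)$. We first check that $H$ has only one
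small eigenvalue. On $\mathcal S^\perp$, its blocks belong to a finite
list of positive definite matrices. Let $v\in\mathcal S$ satisfy
$v_T=0$, and put $w_t=v_{t+1}-\kappa a_tv_t$. By~\eqref{eq:gain},
\[
 |v_t|\le\tfrac12(|v_{t+1}|+|w_t|)\quad(1\le t<T),\qquad
 |v_{t+1}|\le\tfrac12|v_t|+|w_t|\quad(T\le t<N).
\]
Hence $\sum_{t\ge1}v_t^2\le4\sum_tw_t^2$, and~\eqref{eq:form} is at
least $\|v\|_2^2/4$. So the second smallest eigenvalue of $H$ is at
least $c$. Write $y^*$ for $v^1$, viewed as a function on $\V$; it
satisfies $1\le\|y^*\|_2\le C$. By~\eqref{eq:soft}, the smallest
eigenvalue $\mu$ of $H$ and a corresponding unit eigenvector $\varphi$
satisfy
\begin{equation}\label{eq:mu}
 0<\mu\le C4^{-T},\qquad
 \bigl\|\varphi-y^*/\|y^*\|_2\bigr\|_2\le C2^{-T}.
\end{equation}

Next we compute the cubic term of the free energy~\eqref{eq:F}. The
third derivative of $\Lambda^*_{\alpha\beta}$ at $0$, in the direction
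$(y_\alpha,y_\beta)$, is
$-\hat\EE(\theta_{\alpha\beta}\xi_\alpha+\theta_{\beta\alpha}\xi_\beta)^3$,
with $\theta$ as in~\eqref{eq:H}. Since all marginals equal $1/3$, we
have $\xi_\alpha^2=1+\xi_\alpha/\sqrt2$. Therefore
$\hat\EE\xi_\alpha^3=1/\sqrt2$ and
$\hat\EE\xi_\alpha^2\xi_\beta=r_{\alpha\beta}/\sqrt2$. Put
$\zeta_{\beta\alpha}=r_{\alpha\beta}\theta_{\beta\alpha}$, so that
$\theta_{\alpha\beta}=y_\alpha-\zeta_{\beta\alpha}$. Collecting the
terms by vertex gives
\begin{equation}\label{eq:cubic}
 D^3F(0)[y,y,y]=-\frac1{\sqrt2}\sum_{\alpha\in\V}\Bigl[y_\alpha^3
 -\sum_{\beta\in\V(\alpha)}\zeta_{\beta\alpha}^2(3y_\alpha-2\zeta_{\beta\alpha})\Bigr].
\end{equation}

Let us evaluate this at $y=y^*$. At an auxiliary vertex, $y^*_\alpha=0$
and the two numbers $\zeta_{\beta\alpha}$ are opposite, so the bracket
vanishes. Layers $0$ and $1$ contribute $O(8^{-T})$. The value of $y^*$
on $\A_{t+1}$ is $\kappa\nu_t$ times its value on $\A_t$. So, for
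$\alpha\in\A_t$ with $t\ge2$,
\[
 (1-\kappa^2)\,\frac{\zeta_{\beta\alpha}}{y^*_\alpha}=
 \begin{cases}
 1/\nu_{t-1}-\kappa^2,&\beta\in\A_{t-1},\\
 \kappa^2(\nu_t-1),&\beta\in\A_{t+1},\\
 -\kappa^2,&\beta\text{ auxiliary}.
 \end{cases}
\]
In these three cases $|\zeta_{\beta\alpha}|/y^*_\alpha$ is at most
$1/\nu_{t-1}$, $4/K$ and $5/K^2$, and the number of such neighbors is at
most $\nu_{t-1}$, $K$ and $K^2$. It follows that
\[
 \sum_{\beta\in\V(\alpha)}\Bigl(\frac{\zeta_{\beta\alpha}}{y^*_\alpha}\Bigr)^2
 \le\frac1j+\frac{16}K+\frac{25}{K^2}<\frac1{10}.
\]
As $3y^*_\alpha-2\zeta_{\beta\alpha}\le4y^*_\alpha$, the bracket
in~\eqref{eq:cubic} is at least $(y^*_\alpha)^3/2>0$. Recall that
$y^*=K^{-1/2}$ on $\A_T$. We conclude that
$D^3F(0)[y^*,y^*,y^*]\le-c$ for large $T$.

The function $F$ is a sum of analytic terms taken from a finite list,
and each variable occurs in a bounded number of them. So, on a Euclidean
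ball of fixed radius around $0$, its third and fourth derivatives are
bounded as multilinear forms for $\|\cdot\|_2$, uniformly in $T$. Fix
$\alpha^*\in\A_T$. By~\eqref{eq:mu}, for large $T$,
\[
 \gamma\egaldef-\tfrac12D^3F(0)[\varphi,\varphi,\varphi]\in[c,C],
 \qquad\varphi_{\alpha^*}\ge c .
\]

It remains to solve $\nabla F(y)=h\1_{\alpha^*}$, which we do by a
Lyapunov--Schmidt reduction. Write $y=s\varphi+w$ with $w\perp\varphi$,
and let $\Pi$ be the orthogonal projection on $\varphi^\perp$. The
component of the equation in $\varphi^\perp$ is
\[
 w=H^{-1}\Pi\bigl[h\1_{\alpha^*}-(\nabla F(y)-Hy)\bigr],
\]
and $\|H^{-1}\Pi\|_2\le C$. Let $c_1$ be a small constant, $|s|\le c_1$
and $|h|\le c_1^2$. The right-hand side is then a contraction of the
ball $\|w\|_2\le c_1$. Its unique fixed point in this ball depends
continuously on $(s,h)$ and satisfies $\|w\|_2=O(s^2+|h|)$. The
component along $\varphi$ becomes $\Phi(s,h)=0$, where $\Phi$ is
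continuous and
\[
 \Phi(s,h)=\mu s-\gamma s^2-h\varphi_{\alpha^*}+O(|s|^3+|sh|+h^2).
\]

For $h=0$ and large $T$, $\Phi$ is positive at $s=\mu/(2\gamma)$ and
negative at $s=2\mu/\gamma$. This gives a critical point $y\ne0$ of $F$
with $\|y\|_2=O(\mu)$. Its messages~\eqref{eq:uy} are $O(\mu)$, and they
are not all zero because $y\ne0$. This proves (ii).

For $0<h\le c_1^2$ and $|s|\le c_1$, with $c_1$ small enough,
\[
 \Phi(s,h)\le\mu s-\frac\gamma2s^2-\frac{h\varphi_{\alpha^*}}2
 \le\frac{\mu^2}{2\gamma}-\frac{h\varphi_{\alpha^*}}2 .
\]
This is negative when $h\ge C16^{-T}$. There is then no solution with
$\|y\|_2\le c_1$, which proves (iii).
\end{proof}

\section{Conclusion and perspectives}\label{sec:conclusion}

For exact data with correlations of both signs, the spectral criterion
of~\cite{FLF} cannot be strengthened beyond the exponential bounds of
Proposition~\ref{prop:worst}. This remains so for weakly correlated
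marginals of a joint law, on space-time graphs of bounded degree, and
with an arbitrarily large stability margin. Independent noise on the
correlations restores polynomial guarantees. It may also lower the
critical value of $\epsilon$: for regular sequences with
$\rho_*>\bar r$, the value to use is $1/\rho_*$.

Our proofs leave the following questions open.
\begin{itemize}
\item When records are aggregated over time, a single error is shared by
  all the time translates of an edge. The derivatives~\eqref{eq:deriv}
  are then summed and may cancel, so Section~\ref{sec:noise} does not
  cover this case. Nor does it cover raw empirical frequencies, which
  have no density.
\item The degrees in the toy model are bounded but large. We do not know
  whether the same behavior occurs with small degrees, or with data that
  do not depend on time.
\item For Potts variables, the correlation on an edge is a matrix. It
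  would be interesting to know how many of its entries must be noisy for
  an analogue of Proposition~\ref{prop:apriori} to hold.
\end{itemize}

\end{document}
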